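# Private Closeness Testing of Structured Distributions, With and Without Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the sample complexity of testing whether two structured distributions on $\mathbb R^d$ are equal, under pure differential privacy and with an untrusted prediction. Here *structured* means that $k$ unknown, disjoint, axis-parallel rectangles capture at least half of the $\ell_1$ distance between the distributions. For every fixed $d$, our bounds match in $k$, the distance, the privacy level and the accuracy of the prediction. For $d\le2$ they also hold for the $\mathcal A_k$ distance between arbitrary distributions.

The result improves on earlier work even without privacy or advice. For $d\ge2$ it gives $\tilde\Theta(k^{6/7}/\varepsilon^{8/7}+\sqrt k/\varepsilon^2)$, whereas the upper bound of Diakonikolas, Kane and Liu (STOC 2024) has an exponent of $1/\varepsilon$ that is doubly exponential in $d$.

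## 1 Introduction

Two-sample tests are often run on sensitive numerical data, such as incomes, locations or clinical measurements. On a continuous domain, no finite sample suffices to test closeness in total variation, so some structure must be assumed. A standard choice is to look for differences that are visible on a few rectangles, through the distance

$$\|p-q\|_{\mathcal A_k}=\sup\sum_{j=1}^k|p(R_j)-q(R_j)|.$$

The supremum is over disjoint axis-parallel rectangles $R_1,\dots,R_k\subseteq\mathbb R^d$.

Testers for this distance partition the space at sample points, which is an obstacle to privacy. Changing one record can move a boundary and reassign many other records. The partition cannot be privately learned in advance either: on an infinite ordered domain, no private algorithm can even find a point between the smallest and largest records [BNSV15]. Public data could supply a partition, but a difference between $p$ and $q$ might then be hidden inside its cells. We therefore ask:

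> *How many samples does a private two-sample test need when the relevant partition is unknown, and how much does an untrusted prediction help?*

Our starting point is the approach of Aliakbarpour, Burudgunte, Canonne and Rubinfeld [ABCR25] for finite domains. They flatten a distribution in two steps, first with public advice and then with private samples. They average over the randomness of the second step to reduce sensitivity, and they privately check that the result is flat, which is much cheaper than checking that the advice is accurate. We develop a geometric version of this approach and show that it is optimal up to logarithmic factors.

### 1.1 Related work

On the line, Diakonikolas, Kane and Nikishkin [DKN15] showed that $\mathcal A_k$ closeness testing has sample complexity $\Theta(k^{4/5}/\varepsilon^{6/5}+\sqrt k/\varepsilon^2)$. The work closest to ours is that of Diakonikolas, Kane and Liu [DKL24]. In dimension $d$ they gave a tester using $k^{6/7}\varepsilon^{-c_d}\log^{O(d)}k$ samples, with $c_d$ doubly exponential in $d$. They also proved a lower bound of $\Omega(k^{6/7}/\varepsilon^{8/7})$ for $d=2$ in the sublinear regime. These bounds leave the dependence on $\varepsilon$ open, even in the plane. Neither paper considers privacy or advice.

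On a domain of size $k$, the sample complexity of $\xi$-private identity testing [ASZ18] is of order

$$S_{\rm id}=\frac{\sqrt k}{\varepsilon^2}+\frac{\sqrt k}{\varepsilon\sqrt\xi}+\frac{k^{1/3}}{\varepsilon^{4/3}\xi^{2/3}}+\frac1{\varepsilon\xi}.$$

Private closeness testing costs an additional $k^{2/3}/\varepsilon^{4/3}$ [Zha21]. For continuous data, there are private Kolmogorov–Smirnov tests [AW22] and sharp private rates under smoothness assumptions [Kim26]. We know of no earlier study of private $\mathcal A_k$ closeness testing for growing $k$.

Augmented testing was introduced in [AIRS24] and extended to independence testing in [AAS26]. The private augmented closeness tester of [ABCR25] uses $\tilde O(S_{\rm id}+k^{2/3}\alpha^{1/3}/\varepsilon^{4/3})$ samples, where $\alpha$ is the claimed error of the advice. All three papers assume a known finite domain.

### 1.2 Our results

Call a pair $(p,q)$ *$k$-structured* if $\|p-q\|_{\mathcal A_k}\ge\frac12\|p-q\|_1$. For such pairs, testing in $\mathcal A_k$ distance and in total variation are equivalent up to a constant factor in $\varepsilon$. Examples include two histograms on a common unknown partition into $k$ rectangles, and two univariate densities that cross fewer than $k$ times.

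**Theorem 1** (Informal version of Theorems 3 and 10, without advice). *The sample complexity of $\xi$-private $\mathcal A_k$ closeness testing is*

$$\tilde\Theta\Big(S_{\rm id}+\frac{k^{4/5}}{\varepsilon^{6/5}}+\frac{k^{2/3}}{\varepsilon\,\xi^{1/3}}\Big)\ \text{ on }\mathbb R,\qquad \tilde\Theta\Big(S_{\rm id}+\frac{k^{6/7}}{\varepsilon^{8/7}}+\frac{k^{3/4}}{\varepsilon\,\xi^{1/4}}\Big)\ \text{ on }\mathbb R^2.$$

*The second expression is also the sample complexity for $k$-structured pairs in every fixed dimension $d\ge2$.*

To include advice, define

$$T_r=\frac k\varepsilon\left[\Big(\frac{\alpha}{k\varepsilon}\Big)^{\frac1{2r+3}}+\Big(\frac1{k\xi}\Big)^{\frac1{r+2}}\right],\qquad S_r=S_{\rm id}+\min\Big\{\frac{\alpha k}{\varepsilon^2},\,T_r\Big\}.$$

**Theorem 2** (Informal version of Theorems 3 and 10). *With advice of claimed accuracy $\alpha$, the sample complexity in the settings of Theorem 1 is $\tilde\Theta(S_r)$, where $r=\min\{d,2\}$.*

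Theorem 1 is the case $\alpha=1$, because

$$T_r\le 2k/\varepsilon+S_{\rm id}.\tag{1}$$

In closeness testing on a finite domain, advice improves only a term that does not involve $\xi$. Here it also lowers the cost of privacy. For example, take $d=1$, constant $\varepsilon$ and $\xi=k^{-1/2}$. Privacy raises the sample complexity from $k^{4/5}$ to $k^{5/6}$, and advice with $\alpha\le k^{-1/4}$ lowers it to $k^{3/4}$.

One case remains open. For *arbitrary* pairs in dimension $d\ge3$, we prove the upper bounds $\tilde O(S_d)$ and $\varepsilon^{-O(1)}\tilde O(S_2)$. The latter is tight for constant $\varepsilon$, but we do not determine the dependence on $\varepsilon$ in this case.

### 1.3 Overview of our technical contributions

**Upper bounds.** We first partition the space at quantiles of the advice, flatten the resulting boxes as in [DK16, AIRS24], and privately verify flatness as in [ABCR25]. A difference that these boxes miss must lie in slabs of tiny advice mass. When $\alpha$ is small, the verification step notices that these slabs are crowded. Otherwise, we refine them by cutting at randomly chosen sample points.

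A sample that becomes a cut with probability $\pi$ affects about $1/\pi$ other samples. Averaging over the cuts, in the spirit of [ADKR19, ABCR25], therefore gives constant sensitivity on every dataset.

The samples may supply far fewer than the $k/\varepsilon$ cuts needed to resolve all the rectangles. We bound the resulting loss in two ways. The first compares the Fourier transforms of the kernels of coarse and fine random grids, and is optimal for $d\le2$. The second uses the boxes spanned by two samples and the density argument of [DKL24]. We run that argument with respect to $|p-q|$ rather than $p+q$, which removes the large power of $1/\varepsilon$ for structured pairs.

**Lower bounds.** Following [DKN15, DKL24], we hide the difference in clusters that reveal nothing until $r+2$ samples land in one of them. To account for advice, we must also hide the existence of these clusters. We do so by matching their collision counts with heavier clusters of total mass at most $\alpha$. Similar moment matching is used in tolerant testing [CJKL22]. A divergence bound then gives the statistical term, and a coupling in the style of [ASZ18] gives the privacy term.

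## 2 Preliminaries and Problem Setup

Throughout, $d$ is fixed, $k\ge2$, $\varepsilon,\xi\in(0,1]$ and $\alpha\in[0,1]$. Implicit constants may depend on $d$, as may the exponents of the logarithms hidden by a tilde. A *rectangle* is a product of intervals. We write

$$f=p-q,\qquad \mu=p+q,$$

and let $\mu_i$ be the $i$-th marginal of $\mu$. The *discrepancy* of a family of disjoint sets $C$ is $\sum_C|f(C)|$.

**Problem setup.** We use the three-answer model of [AIRS24, ABCR25].

**Definition** (Private augmented tester). A tester receives a public distribution $\hat p$ and the same number of samples from each of $p$ and $q$. It outputs $\mathsf{accept}$, $\mathsf{reject}$ or $\bot$. It must be $\xi$-differentially private, and each of the following must hold with probability at least $0.9$:

- If $p=q$, it does not reject.
- If $\|p-q\|_{\mathcal A_k}\ge\varepsilon$, it does not accept.
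- If $d_{\rm TV}(p,\hat p)\le\alpha$, it does not output $\bot$.

A tester *for $k$-structured pairs* needs these three guarantees only on such pairs, but must be private on all inputs.

**Differential privacy.** An algorithm is $\xi$-differentially private if replacing one sample changes the probability of any event by a factor of at most $e^\xi$. If each of $J$ statistics changes by at most $\Delta$ under a replacement, then releasing them with independent $\mathrm{Lap}(J\Delta/\xi)$ noise is $\xi$-private [DMNS06].

**Poisson processes.** For a finite Poisson process $\mathcal X$ and a square-integrable $F$, the Poincaré inequality and the Mecke formula [LP17] give

$$\operatorname{Var}F(\mathcal X)\le\mathbb E\sum_{x\in\mathcal X}\big(F(\mathcal X)-F(\mathcal X\setminus x)\big)^2.\tag{2}$$

**Ties.** In the upper bound we assume that the marginals of $p,q,\hat p$ have no atoms. To arrange this, attach an independent uniform tie-breaker to each coordinate of each sample. This amounts to stretching every atom into an interval, which preserves $\ell_1$ distances and cannot decrease the $\mathcal A_k$ distance. Our tester can simulate the stretching, since it only compares coordinates with one another and with quantiles of $\hat p$.

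**Grids.** A *grid* is a finite set of cuts on each axis. The cuts on one axis divide $\mathbb R^d$ into *slabs*. A *cell* is an intersection of $d$ slabs, one per axis. By trimming one axis at a time, we can partition any rectangle into a *core* and at most two *fringes* per axis. The core is a possibly empty rectangle made of whole cells. Each fringe is a rectangle inside a single slab of its axis.

**Organization of the paper.** Section 3 proves the upper bound and Section 4 the lower bound.

## 3 Upper Bound for Structured Closeness Testing

Let $s=2^L$ be at least $S_{\rm id}$ and larger than a sufficiently large constant. Write $a\succeq b$ if $a\ge b/L^{O(1)}$. Since $k/\varepsilon\le s^2$, quantities of size $s^{-\omega(1)}$ are negligible compared with any fixed power of $\varepsilon/k$.

The tester draws $\mathrm{Poi}(n)$ samples from each distribution, where $n=(d+2)s$. We denote the pooled sample by $\mathcal X$, with each point tagged by its source.

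### 3.1 Two-Step Partitioning

**The public step.** On each axis, use quantiles of $\hat p$ to form nested partitions into $2^a$ slabs of equal advice mass, for $0\le a\le2L$. The finest of these form the *advice grid*. We use two kinds of *labeling* $\phi$ of the samples.

1. *Box labelings.* For $\mathbf a\in\{0,\dots,2L\}^d$, take the cells formed by level $a_i$ on axis $i$. Give each cell $C$ its own $1+\lfloor k\hat p(C)\rfloor$ labels, and assign each sample in $C$ one of them uniformly at random. Put $m_\phi=k$.
2. *Slab labelings.* For an axis $i$, label each sample by its slab of the advice grid on that axis. Put $m_\phi=s^2$.

In both cases every label has advice mass at most $1/m_\phi$. We regard the uniform variables used to assign labels as part of the sample points.

Let $V_\phi(p)$ be the number of samples from $p$ minus the number of distinct labels among them. This is the coincidence count used for uniformity testing, cf. [Pan08]. It will estimate the *crowding*

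$$w_\phi(p)=\sum_{\text{labels }b}g(n\,p(b)),\qquad g(t)=\min\{t,t^2\}.$$

Define $V_\phi(q)$ and $w_\phi(q)$ in the same way. Note that $g(t+u)\le4g(t)+4g(u)$.

**The private step.** Give each point independently one of $d+2$ equally likely roles: first test set, second test set, or one of $G_1,\dots,G_d$. For $\mathbf a\in\{0,\dots,L\}^d$, define two random grids.

- In the *separate* grid, each point of $G_i$ cuts axis $i$ at its own coordinate with probability $2^{a_i}/s$.
- The *shared* grid is defined in the same way, except that $G_1$ is used on every axis.

These choices are independent across points and axes. In both grids, the cuts on axis $i$ form a Poisson process of intensity $2^{a_i}\mu_i$, and the grid is independent of the test sets.

Given a labeling and a grid, a *class* is a pair consisting of a label and a cell. Let $X_C,X'_C$ count the points from $p$ in class $C$ in the two test sets. Define $Y_C,Y'_C$ likewise for $q$. We use the statistic of [DGKPP21],

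$$Z=\sum_C\big(|X_C-Y_C|+|X'_C-Y'_C|-|X_C-X'_C|-|Y_C-Y'_C|\big),$$

and average it over the roles and cuts:

$$\bar Z=\mathbb E[Z\mid\mathcal X].$$

We compute $\bar Z$ for each box labeling with no cuts, and for each slab labeling with each separate or shared grid. Together with the counts $V_\phi$, this makes $J=O(L^d)$ statistics.

### 3.2 The Algorithm

Let $\Gamma=C_0J^2$ for a large constant $C_0$, and put

$$B_\phi=\alpha s+\min\{s,s^2/m_\phi\}+1/\xi,\qquad t_\phi=30\Gamma^2\big(\sqrt{B_\phi}+1/\xi\big).$$

> **Algorithm 1**
> 1. Draw the two Poisson sample sizes. If either exceeds $2n$, return $\bot$.
> 2. Compute the $J$ statistics and add $\mathrm{Lap}((8d+4)J/\xi)$ noise to each. Denote the results by $\tilde V$ and $\tilde Z$.
> 3. If $\tilde V_\phi(p)>4\Gamma^2B_\phi$ for some $\phi$, return $\bot$.
> 4. If $\tilde V_\phi(q)>100\Gamma^2B_\phi$ for some $\phi$, reject.
> 5. If some $\tilde Z$ with labeling $\phi$ exceeds $t_\phi$, reject. Otherwise accept.

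**Theorem 3.** *For a suitable $s$, Algorithm 1 is a private augmented tester in each of the following settings:*

- *(a) for all pairs, with $\tilde O(S_d)$ samples;*
- *(b) for $k$-structured pairs, with $\tilde O(S_2)$ samples;*
- *(c) for all pairs, with $\varepsilon^{-O(1)}\tilde O(S_2)$ samples.*

The proof uses the sensitivity and variance bounds of Section 3.3 and the following lemma, which we prove in Section 3.4. Let

$$\Sigma_*=\frac{(s\varepsilon)^2}{k+s\varepsilon+\sqrt{ks}},\qquad \Sigma_r=k\Big(\frac{s\varepsilon}k\Big)^{r+2}.$$

**Lemma 4.** *If $p=q$, every $\bar Z$ has mean zero. Suppose instead that $\|f\|_{\mathcal A_k}\ge\varepsilon$, and let $\varrho=\|f\|_1/\|f\|_{\mathcal A_k}$. Then either some box labeling has $\mathbb E\bar Z\succeq\Sigma_*$, or some slab labeling $\phi$ satisfies all of the following:*

- *(i) $w_\phi(p)+w_\phi(q)\succeq\min\{s\varepsilon,\ s^2\varepsilon^2/k\}$;*
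- *(ii) $\mathbb E\bar Z\succeq\min\{\Sigma_*,\Sigma_d\}$ for some separate grid;*
- *(iii) $\mathbb E\bar Z\succeq\min\{\Sigma_*,\varrho^{-O(1)}\Sigma_2\}$ for some shared grid.*

*Proof of Theorem 3.*

**Privacy.** Fix the sample sizes and the attached uniform variables, which do not depend on the data. By Lemmas 5 and 6, a replacement changes each statistic by at most $8d+4$. So Step 2 is $\xi$-private, and the remaining steps are post-processing.

**Correctness.** Step 1 aborts with probability at most $0.01$. Apart from this, we analyze the algorithm without the cap on the sample sizes. By Lemmas 5 and 6, Chebyshev's inequality and a union bound, with probability at least $0.95$ every noisy statistic is within $\Gamma(\sqrt w+1/\xi)$ of its mean. Here $w$ is the corresponding crowding for a count $V$, and $w=w_\phi(p)+w_\phi(q)$ for $\bar Z$. On this event,

$$w/6-3\Gamma^2B_\phi\le\tilde V_\phi\le2w+3\Gamma^2B_\phi.$$

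If the advice is $\alpha$-accurate, Lemma 5 gives $2w_\phi(p)\le\Gamma^2B_\phi$, so Step 3 does not return $\bot$.

Passing Step 3 implies $w_\phi(p)\le42\Gamma^2B_\phi$. If $p=q$, this gives $\tilde V_\phi(q)\le87\Gamma^2B_\phi$, so Step 4 does not reject. Passing both steps implies

$$w_\phi(p)+w_\phi(q)\le660\Gamma^2B_\phi\quad\text{for all }\phi.\tag{3}$$

Under (3), each $\tilde Z$ is within $t_\phi$ of its mean. Hence Step 5 does not reject when $p=q$.

It remains to show that when $\|f\|_{\mathcal A_k}\ge\varepsilon$, either (3) fails or some $\mathbb E\bar Z$ exceeds $2t_\phi$.

**Sample complexity.** For (a), take $r=d$ and use Lemma 4(ii). For (b), take $r=2$ and use Lemma 4(iii) with $\varrho\le2$. Write $a\gg b$ if $a/b$ exceeds a sufficiently large power of $L$, and choose $s=\tilde O(S_r)$ with $s\gg S_r$.

Up to powers of $L$, the threshold $t_\phi$ is $\sqrt{\alpha s}+1/\xi$ for slab labelings. Box labelings have the additional term $\min\{\sqrt s,s/\sqrt k\}$. From $s\gg S_{\rm id}$ we get

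$$\min\Big\{s\varepsilon,\frac{s^{3/2}\varepsilon^2}{\sqrt k}\Big\}\gg\sqrt s+\frac1\xi,\qquad \frac{s^2\varepsilon^2}k\gg\frac s{\sqrt k}+\frac1\xi.\tag{4}$$

Up to a constant, $\Sigma_*$ is the minimum of the two left sides. There are three cases.

*Case 1: $s\ge k/\varepsilon$.* Then $s^2\varepsilon^2/k\ge s\varepsilon$, so (4) gives $\Sigma_*\gg t_\phi$ for all $\phi$. Also $\Sigma_r\ge s^2\varepsilon^2/k\ge\Sigma_*$. Both alternatives of Lemma 4 give a large enough mean.

*Case 2: $s<k/\varepsilon$ and $s\gg T_r$.* The definition of $T_r$ gives $\Sigma_r\gg\sqrt{\alpha s}+1/\xi$. Since $s^2\varepsilon^2/k\ge\Sigma_r$, (4) again gives $\Sigma_*\gg t_\phi$ for all $\phi$. Both alternatives give a large enough mean.

*Case 3: $s<k/\varepsilon$ and $s\gg\alpha k/\varepsilon^2$.* Then $s^2\varepsilon^2/k\gg\alpha s+1/\xi\ge\sqrt{\alpha s}$. So $\Sigma_*\gg t_\phi$, which handles the first alternative. In the second alternative, Lemma 4(i) contradicts (3).

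For (c), use Lemma 4(iii) with $\varrho\le2/\varepsilon$. Each ratio above grows at least as fast as $\sqrt s$, so multiplying $s$ by $\varepsilon^{-O(1)}$ absorbs the loss. ∎

### 3.3 Sensitivity and Variance

**Lemma 5.** *Replacing a sample changes $V_\phi(p)$ by at most $1$. With $w=w_\phi(p)$, we have $w/3\le\mathbb EV_\phi(p)\le w$ and $\operatorname{Var}V_\phi(p)\le w$. The same holds for $q$. If $d_{\rm TV}(p,\hat p)\le\alpha$, then $w_\phi(p)\le4(d+2)^2B_\phi$.*

*Proof.* The sensitivity bound is immediate. A label with expected count $t$ contributes $t-1+e^{-t}\in[g(t)/3,g(t)]$ to the mean.

Deleting a point changes $V_\phi(p)$ only if the point shares its label with another, and then by exactly $1$. A label with expected count $t$ has $t(1-e^{-t})\le g(t)$ such points in expectation. So (2) gives the variance bound.

Finally, write $p(b)\le\hat p(b)+e_b$ with $e_b\ge0$ and $\sum_be_b\le\alpha$. Then

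$$w\le4\sum_bg(n\hat p(b))+4n\alpha\le4\min\{n,n^2/m_\phi\}+4n\alpha.\qquad∎$$

**Lemma 6.** *On every dataset, deleting one point changes $\bar Z$ by at most $4d+2$. Moreover, $\operatorname{Var}\bar Z=O(w_\phi(p)+w_\phi(q))$.*

*Proof.* Deleting a test point changes $Z$ by at most $2$. Moving one to another class changes $Z$ by at most $4$.

Couple $\mathcal X$ and $\mathcal X\setminus x$ by making the same random choices for their common points. If $x$ cuts axis $i$, deleting that cut merges two slabs. We view this as moving the test points between $x$ and the next cut above it into the slab below.

Every point cuts axis $i$ independently with the same probability $\pi_i$. Given that $x$ does so, the expected number of points moved is at most $1/\pi_i$. Removing the cuts at $x$ one axis at a time, we get

$$|\bar Z(\mathcal X)-\bar Z(\mathcal X\setminus x)|\le2+\sum_{i=1}^d\pi_i\cdot\frac4{\pi_i}=4d+2.$$

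For the variance, let $N$ be the number of points of $\mathcal X$ that share their label with another point. A class containing one test point contributes zero to $Z$, so deleting or moving a test point that is alone in its label has no effect. For fixed roles and cuts, each remaining test point is moved by the deletion of at most one cut per axis. Hence

$$\sum_{x\in\mathcal X}|Z(\mathcal X)-Z(\mathcal X\setminus x)|\le(4d+2)N.$$

The same bound holds for $\bar Z$ by averaging. Now (2) gives $\operatorname{Var}\bar Z\le(4d+2)^2\,\mathbb EN$, and $\mathbb EN\le\sum_bg(n\mu(b))\le4w_\phi(p)+4w_\phi(q)$. ∎

### 3.4 Locating the Discrepancy

The next bound is from [DGKPP21]. We include a proof by characteristic functions, following [CS22].

**Lemma 7.** *Given the grid, the expected contribution of a class $C$ to $Z$ is zero if $f(C)=0$. In general it is*

$$\Omega\left(\frac{s^2f(C)^2}{1+s|f(C)|+\sqrt{s\mu(C)}}\right).$$

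*Proof.* Put $a=sp(C)$, $b=sq(C)$ and $\Phi_a(t)=\exp(a(e^{\mathrm it}-1))$. Every integer $m$ satisfies $|m|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos mt}{1-\cos t}\,dt$. The expected contribution therefore equals

$$\frac1{2\pi}\int_{-\pi}^\pi\frac{|\Phi_a(t)-\Phi_b(t)|^2}{1-\cos t}\,dt.$$

For $|t|\le1/(1+|a-b|+\sqrt{a+b})$, both characteristic functions have modulus at least $e^{-1/2}$. Their arguments differ by $(a-b)\sin t\in[-1,1]$. So the integrand is $\Omega((a-b)^2)$ on this range. ∎

Let $\mathcal F$ be a random family of classes, chosen independently of the test sets. By Lemma 7, Cauchy–Schwarz, and the bound $\sum_{C\in\mathcal F}\sqrt{s\mu(C)}\le\sqrt{2s|\mathcal F|}$,

$$|\mathcal F|\preceq k\ \text{ always, and }\ \mathbb E\sum_{C\in\mathcal F}|f(C)|\succeq\varepsilon\quad\Longrightarrow\quad\mathbb E\bar Z\succeq\Sigma_*.\tag{5}$$

The next lemma adapts the density argument of [DKL24]. Let $\nu=|f|$ be the variation measure of $f$, so that $\nu\le\mu$. Let $[u,v]$ denote the smallest rectangle containing $u$ and $v$.

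**Lemma 8.** *Let $P$ be a rectangle with $|f(P)|\ge\beta\nu(P)>0$. There is a rectangle $P'\subseteq P$ with $|f(P')|\ge(\beta/2)^{O(1)}|f(P)|$ and the following property. If $u,v$ are independent draws from $\nu$ conditioned on $P'$, then $|f([u,v])|=\Omega(|f(P')|)$ with probability $\Omega(1)$.*

*Proof.* Let $n_d=2^{2^{d-1}}+1$. By repeated use of the Erdős–Szekeres theorem, any $n_d$ points with distinct coordinates include three that are monotone on every axis. So three independent draws $u,v,z$ from a distribution with atomless marginals satisfy $z\in[u,v]$ with probability at least $2c:=n_d^{-3}$. Consequently, for any choice of $P'$, we have $\nu([u,v])\ge c\,\nu(P')$ with probability at least $c$.

Choose a constant $\theta\in(0,1)$ with $(2d)^\theta(1-c)^{1-\theta}\le1-c/2$. Let $U$ be the supremum of $|f(R)|/\nu(R)^{1-\theta}$ over rectangles $R\subseteq P$ with $\nu(R)>0$. It is finite because $|f(R)|\le\nu(R)$. Choose $P'$ with ratio at least $(1-c/4)U$.

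Suppose $Q\subseteq P'$ is a rectangle with $\nu(Q)\ge c\,\nu(P')$. The set $P'\setminus Q$ is a disjoint union of at most $2d$ rectangles. By concavity,

$$|f(P'\setminus Q)|\le U(2d)^\theta\big((1-c)\nu(P')\big)^{1-\theta}\le(1-c/2)\,U\nu(P')^{1-\theta}.$$

Thus $|f(Q)|\ge\frac c4U\nu(P')^{1-\theta}\ge\frac c4|f(P')|$. Finally,

$$|f(P')|^\theta\ge\frac{|f(P')|}{\nu(P')^{1-\theta}}\ge\frac U2\ge\frac\beta2|f(P)|^\theta.\qquad∎$$

*Proof of Lemma 4.* The claim for $p=q$ follows from Lemma 7. Otherwise, fix $k$ disjoint rectangles with discrepancy at least $\|f\|_{\mathcal A_k}/2$. Split them into cores and fringes using the advice grid.

**Discrepancy in the cores.** Suppose the cores have discrepancy at least $\|f\|_{\mathcal A_k}/4$. Decompose each side of each core into dyadic intervals, at most two per level. For some $\mathbf a$, this gives at most $2^dk$ cells of level $\mathbf a$ with discrepancy $\succeq\varepsilon$. These cells carry at most $(2^d+1)k$ labels, with the same total discrepancy. Then (5) gives the first alternative.

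Otherwise, the fringes on some axis form disjoint rectangles $R_1,\dots,R_{2k}$ with

$$\eta:=\sum_j|f(R_j)|\ge\frac{\|f\|_{\mathcal A_k}}{4d}\ge\frac\varepsilon{4d}.$$

Let $\phi$ be the slab labeling of that axis. Each $R_j$ lies within one label, so any cell contained in $R_j$ is a class.

**Proof of (i).** At most $2k$ labels together have $\mu$-mass at least $\eta$. Since $g(t)\ge t^2/(1+t)$, Cauchy–Schwarz gives

$$4w_\phi(p)+4w_\phi(q)\ge\sum_bg(s\mu(b))\ge\frac{(s\eta)^2}{2k+s\eta}.$$

**Nested grids.** For the other two parts, couple the random grids of a given type so that their cuts are nested. On each axis, level $a$ keeps every cut of level $a+1$ independently with probability $1/2$. For separate grids, the analysis also uses finer levels, up to some $h\le3L$. These have intensities $2^a\mu_i$ and are independent across axes. For shared grids, $h=L$.

Call the outcome *regular* if the following hold on every axis:

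- Every slab of level $L$ has $\mu$-mass at most $L^2/s$.
- There are at most $L^2$ slabs of level $0$.
- Each slab of level $a<h$ contains at most $L^2$ slabs of level $a+1$.

Irregularity has probability $s^{-\omega(1)}$. Indeed, a fixed interval of mass $L^2/(2s)$ has no cut of level $L$ with probability $e^{-L^2/2}$. The number of cuts of level $0$ is $\mathrm{Poi}(2)$. A given run of $L^2$ consecutive cuts is discarded with probability $2^{-L^2}$. Union bounds cost only a factor $s^{O(1)}$.

In a regular outcome, an interval aligned with level $h$ is a disjoint union of at most $2L^2$ intervals of each level. So a rectangle aligned with level $h$ is a disjoint union of $L^{O(1)}$ cells from the various grids. Pigeonholing over $\mathbf a$ gives:

> $(*)$ Suppose that, with probability at least $1/2$, the cores of the $R_j$ at level $h$ have discrepancy at least $\eta/2$. Then for some $\mathbf a\in\{0,\dots,h\}^d$, the grid $\mathbf a$ has a family of classes satisfying the hypothesis of (5).

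**Proof of (ii).** Use separate grids, and take the least $h\ge L$ with $2^h\ge64d^2k/\varepsilon$. The marginal mass between a fixed face and the next cut of level $h$ has expectation at most $2^{-h}$. So the fringes of the $R_j$ have expected total mass at most $4dk2^{-h}\le\eta/4$. By Markov's inequality, $(*)$ applies and yields some $\mathbf a$.

If all $a_i\le L$, this grid is used by the algorithm, and (5) finishes the proof. Otherwise $h>L$, so $2^h=O(k/\varepsilon)$. Define

$$E(\mathbf a)=\mathbb E\sum_{\text{classes }C}f(C)^2.$$

By $(*)$ and Cauchy–Schwarz, $E(\mathbf a)\succeq\varepsilon^2/k$.

Let $F_i$ be the distribution function of $\mu_i$, and put $F(x)=(F_i(x_i))_{i\le d}$. Two points $x,y$ share a cell with probability $\prod_i\exp(-2^{a_i}|F_i(x_i)-F_i(y_i)|)$. This is the Laplace kernel familiar from random binning [RR07]. Let $f_b$ be the restriction of $f$ to label $b$. Fourier inversion gives

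$$E(\mathbf a)=\sum_b\int_{\mathbb R^d}\Big|\int e^{\mathrm i\langle\omega,F(x)\rangle}\,df_b(x)\Big|^2\prod_{i=1}^d\frac{2^{a_i}}{\pi(4^{a_i}+\omega_i^2)}\,d\omega.$$

For $0<\tau'\le\tau$ we have

$$\frac{\tau'}{\tau'^2+\omega^2}\ge\frac{\tau'}\tau\cdot\frac\tau{\tau^2+\omega^2}.$$

Setting $a'_i=\min\{a_i,L\}$, we obtain

$$E(\mathbf a')\ge(s/2^h)^dE(\mathbf a)\succeq(s\varepsilon/k)^d\,\varepsilon^2/k.$$

Some $a'_i$ equals $L$, so in a regular outcome every class of the grid $\mathbf a'$ has $s\mu(C)\le L^2$. Irregular outcomes contribute negligibly to $E(\mathbf a')$, because $\sum_Cf(C)^2\le4$. Lemma 7 now gives $\mathbb E\bar Z\succeq s^2E(\mathbf a')\succeq\Sigma_d$.

**Proof of (iii).** Use shared grids. If the hypothesis of $(*)$ holds, then (5) finishes the proof.

Otherwise, in some regular outcome the cores have discrepancy below $\eta/2$. Fix the fringes from that outcome, and treat them from now on as deterministic. They are at most $4dk$ disjoint rectangles $P_j$ with total discrepancy at least $\eta/2$. Each lies within one label and has $\mu(P_j)\le L^2/s$.

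Discard those with $|f(P_j)|\le\nu(P_j)/(16d\varrho)$. This loses at most $\|f\|_1/(16d\varrho)\le\eta/4$. Apply Lemma 8 to the rest, and put $x_j=s|f(P'_j)|$. Then

$$x_j\le L^2,\qquad\sum_jx_j\succeq\varrho^{-O(1)}s\varepsilon.$$

The process $G_1$ has intensity $s\mu$, so it can be thinned to a Poisson process of intensity $s\nu$. The thinned process has at least two points in $P'_j$ with probability $\Omega(\min\{1,x_j\}^2)\succeq x_j^2$. By Lemma 8, with probability $\succeq x_j^2$ two of its points span a rectangle $Q\subseteq P'_j$ with $s|f(Q)|=\Omega(x_j)$.

Both points cut every axis at level $L$, so $Q$ is aligned with that level. In a regular outcome, $Q$ therefore contains a cell $C$ of some shared grid with $s|f(C)|\succeq x_j$. Since $s\mu(C)\le L^2$, this cell contributes $\succeq x_j^2$ by Lemma 7.

Different $j$ give different cells, and all expected contributions are nonnegative. Ignoring the negligible irregular outcomes and using convexity,

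$$\sum_{\mathbf a}\mathbb E\bar Z_{\mathbf a}\succeq\sum_jx_j^4\ge\frac{(\sum_jx_j)^4}{(4dk)^3}\succeq\varrho^{-O(1)}\Sigma_2.$$

One of the $(L+1)^d$ terms on the left satisfies (iii). ∎

## 4 Lower Bound for Structured Closeness Testing

In this section $r=\min\{d,2\}$. We work in $\mathbb R^r$ and set any other coordinates to zero. We say that a sample has *color* $+$ if it comes from $p$, and $-$ if it comes from $q$.

The hard instances should reveal only the relative order of nearby samples. The following lemma arranges this. It is a distributional form of the Ramsey argument in [DKN15].

**Lemma 9.** *For all integers $m\ge K$ and all $\zeta>0$, there are an integer $N$ and a random increasing map $\psi:[m]\to[N]$ with the following property. Whenever $|I|=|I'|\le K$, the laws of $\psi(I)$ and $\psi(I')$ are $\zeta$-close in total variation.*

*Proof.* The sum of these distances over all pairs $(I,I')$ equals

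$$\max_u\ \mathbb E\sum_{(I,I')}\big[u_{I,I'}(\psi(I))-u_{I,I'}(\psi(I'))\big],$$

where each $u_{I,I'}$ maps subsets of $[N]$ to $[0,1]$. By the minimax theorem, it suffices to find, for each fixed $u$, one map $\psi$ that makes the sum at most $\zeta$.

Classify the subsets of $[N]$ of size at most $K$ by their vector of $u$-values, rounded to precision $\zeta$ divided by the number of pairs. The number of categories does not depend on $N$. For large $N$, Ramsey's theorem gives an $m$-element set within which the category of a subset depends only on its size. Let $\psi$ enumerate this set. ∎

**Theorem 10.** *For $\varepsilon$ below a sufficiently small absolute constant, every private augmented tester for $k$-structured pairs needs $\tilde\Omega(S_r)$ samples for some advice $\hat p$.*

We construct the hard instances first and give the proof in Section 4.2.

### 4.1 Construction of Hard Distributions

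**The gadget.** For $r=1$, let $z$ be uniform on $[-1,1]$. For $r=2$, let $z$ be uniform on the diamond $|z_1|+|z_2|=1$, the gadget of [DKL24]. In both cases each coordinate is uniform on $[-1,1]$. Put $\chi(z)=\prod_i\operatorname{sign}(z_i)$.

The *pattern* of a tuple of colored points records their colors and their relative order on each axis. For $x$ independent gadget points, let $P_x$ be the law of the pattern when the colors are independent and uniform. Let $Q_x$ be its law when each point $z$ has color $\sigma\chi(z)$, for one common uniform sign $\sigma$.

The next fact is due to [DKN15] for $r=1$ and to [DKL24] for $r=2$. We give a short proof.

**Lemma 11.** *We have $Q_x\le2^xP_x$ for all $x$, and $Q_x=P_x$ for $x\le r+1$.*

*Proof.* Given the points $z^1,\dots,z^x$, the likelihood ratio of the colors $c_1,\dots,c_x$ is

$$\mathbb E_\sigma\prod_j\big(1+\sigma c_j\chi(z^j)\big)\le2^x.$$

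Only terms of even degree survive the average. So it suffices to show that, for $r+1$ points, $W=\chi(z^1)\chi(z^2)$ has integral zero over each event that fixes the relative orders. For $r=1$, this follows from exchangeability and $\mathbb EW=0$.

For $r=2$, the order of three points on an axis is given by the middle point and a direction. Reflecting the axis reverses the direction and preserves both $W$ and the law of the points. It therefore suffices to show that the $3\times3$ matrix

$$M_{ab}=\mathbb E\big[W\cdot\mathbf 1\{z^a\text{ is the middle point on axis 1, and }z^b\text{ on axis 2}\}\big]$$

vanishes. Swapping the axes shows that $M$ is symmetric. Its rows sum to zero, because $\mathbb E[\chi(z)\mid z_1]=0$.

For the diagonal, observe that $\chi$ integrates to zero over every quadrant whose apex is on the diamond. By symmetry, take the apex $(t,1-t)$ with $0<t<1$. The northeast quadrant has no mass. The northwest and southeast quadrants each meet two oppositely signed sides in equal lengths. The last quadrant follows from $\mathbb E\chi=0$.

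The event in $M_{aa}$ says that the other two points lie in opposite quadrants at $z^a$. They are independent given $z^a$, and at least one contributes a factor $\chi$ to $W$. So $M_{aa}=0$. A symmetric $3\times3$ matrix with zero diagonal and zero row sums is zero. ∎

**Matching the cluster sizes.** We use a standard consequence of the extremal property of Chebyshev polynomials.

**Lemma 12.** *For $K\ge2$ and $\lambda\in(0,1]$, there is a signed measure $\gamma$ on $[K^{-2},1]$, of total variation norm at most $9$, such that $\int\theta^j\,d\gamma=\lambda^j$ for $0\le j\le K$.*

*Proof.* Consider a polynomial of degree at most $K$ that is bounded by $1$ on $[K^{-2},1]$. On $[0,1]$ it is bounded by the value of the $K$-th Chebyshev polynomial at $\frac{K^2+1}{K^2-1}$. This value is at most $(\frac{K+1}{K-1})^K\le9$. Apply the Hahn–Banach and Riesz theorems to evaluation at $\lambda$. ∎

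From now on, $s$ is the number of samples of a purported tester, and $\varepsilon\le1/40$. Put $K=\lceil\log_2s\rceil$ and $\lambda=160s\varepsilon/k$. Assume that $k$ and $s$ are large and that, for a small constant $c$,

$$s\le c\min\Big\{\frac{\alpha k}{\varepsilon^2K^2},\ T_r,\ \frac k\varepsilon\Big\}.\tag{6}$$

Then $\lambda\le1$. Define the signed measure $d\kappa=\frac k8\lambda^2e^{-\lambda}\,\theta^{-2}e^\theta\,d\gamma$. Writing $\mathrm{Poi}_\theta(x)=e^{-\theta}\theta^x/x!$, we have

$$\int\mathrm{Poi}_\theta(x)\,d\kappa=\frac k8\mathrm{Poi}_\lambda(x)\quad(2\le x\le K),\qquad\int\theta\,d|\kappa|=O(k\lambda^2K^2)\le\frac{\alpha s}{40}.\tag{7}$$

**Clusters and advice.** Take $\psi$ and $N$ from Lemma 9, with $m$ even and large and $\zeta$ small. Let $\omega_x$ be the law of $\psi([x])$, and let $H$ be a large integer.

A *cluster* has a uniform location $t\in[H]$ and independent copies $\psi_1,\dots,\psi_r$ of $\psi$. It places a gadget point $z$ at

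$$\Big(tN+\psi_i\big(\lceil m(z_i+1)/2\rceil\big)\Big)_{i\le r}.$$

A cluster of *rate* $\theta$ emits $\mathrm{Poi}(\theta)$ such points. In a *neutral* cluster, their colors are independent and uniform. A *biased* cluster has its own uniform sign $\sigma$ and uses the colors $\sigma\chi(z)$.

The advice $\hat p$ is the law of $(tN+y_i)_{i\le r}$, where $t$ is uniform and the $y_i$ are independent with law $\omega_1$.

**The two ensembles.** Let $\kappa^+$ and $\kappa^-$ be the positive and negative parts of $\kappa$.

- The *null* ensemble has neutral clusters whose rates form a Poisson process of intensity $\kappa^++\frac{\alpha s}{40}\delta_1$.
- The *alternative* ensemble has neutral clusters with intensity $\kappa^-+\frac{\alpha s}{40}\delta_1$. It also has $\mathrm{Poi}(k/8)$ biased clusters of rate $\lambda$.

Each ensemble also emits a Poisson number of *background* points from $\hat p$, with uniform colors. We choose the background rate so that the expected number of background points plus one-point clusters is exactly $10s$. The expected total rate of the clusters is at most $s$, so the background rate lies in $[9s,10s]$.

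Given the clusters, the points of the two colors form independent Poisson processes of equal total intensity. Let $p$ and $q$ be their normalized intensities.

**Lemma 13.** *In the null ensemble, $p=q$, and $d_{\rm TV}(p,\hat p)\le\alpha$ with probability at least $0.99$. In the alternative ensemble, $\|p-q\|_{\mathcal A_k}=\|p-q\|_1\ge\varepsilon$ with probability at least $0.97$.*

*Proof.* By (7), the neutral clusters have expected total rate at most $\alpha s/20$. By Markov's inequality, their total rate is at most $8\alpha s$ with probability at least $0.99$. This proves the first claim.

For large $k$ and $H$, with probability at least $0.98$ there are between $k/16$ and $k/4$ biased clusters, all at distinct locations. Each is covered by $2^r\le4$ disjoint rectangles on which $f$ has constant sign, and $f$ vanishes elsewhere. So the two norms agree. On these events the total rate is at most $20s$, so $\|f\|_1\ge\frac k{16}\cdot\frac{2\lambda}{20s}=\varepsilon$. ∎

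### 4.2 Proof of Theorem 10

**The identity terms.** Take $q=\hat p$ uniform on $k$ fixed points, and let $p$ be supported on the same points. Every such pair is $k$-structured. Treating $\bot$ as rejection turns our tester into a private uniformity tester, as in [ABCR25]. By [ASZ18], $s=\Omega(S_{\rm id})$.

By (1), this proves the theorem for bounded $k$. For large $k$, it shows that $s$ is large. Using (1) again, it then suffices to derive a contradiction from (6).

**Running the tester on Poisson samples.** Given a finite colored multiset, pad each color to at least $s$ points with copies of a dummy point. Select $s$ points of each color uniformly without replacement, in random order, and run the tester. Let $A$ denote the acceptance probability, as a function of the multiset.

If two multisets differ by one added point, the selections can be coupled to differ in at most one entry. So adding a point changes $A$ by at most $e^\xi-1\le2\xi$.

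Each color has total intensity at least $4s$, so padding is needed with probability at most $0.01$. When it is not needed, the selected points are independent samples from $p$ and $q$. By Lemma 13, $\mathbb EA\ge0.78$ in the null ensemble and $\mathbb EA\le0.14$ in the alternative ensemble.

**Reduction to patterns.** Modify each ensemble as follows. Discard the clusters that emit more than $K$ points. For every other cluster, with $x$ points, keep its location and its pattern, but draw its set of offsets on each axis afresh from $\omega_x$.

The expected number of nonempty clusters is at most $s$, and the expected number discarded is at most $s/K!$. In a remaining cluster, rounding to $[m]$ creates a tie with probability at most $rK^2/m$. In the absence of ties, Lemma 9 applies on each axis. So the modification changes the law of the data by at most

$$s/K!+sr(K^2/m+\zeta)\le0.01$$

in total variation, for suitable $m$ and $\zeta$. The two values of $\mathbb EA$ still differ by more than $1/2$.

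Regard background points as patterns of size one. In both modified ensembles, the data are produced by the same procedure from the number of copies of each pattern. These numbers are independent Poisson variables.

Their means agree for patterns of size one, by the choice of background rates. For a pattern $\pi$ of size $2\le x\le K$, (7) shows that the means differ by

$$\frac k8\,\mathrm{Poi}_\lambda(x)\,\big(Q_x(\pi)-P_x(\pi)\big).\tag{8}$$

By Lemma 11, this vanishes for $x\le r+1$. The mean in the null ensemble is at least $\frac{\alpha s}{40}\mathrm{Poi}_1(x)P_x(\pi)$.

**The statistical bound.** We use $\mathrm{KL}(\mathrm{Poi}(a)\,\|\,\mathrm{Poi}(b))\le(a-b)^2/b$ and $\chi^2(Q_x\|P_x)\le2^x$. The divergence of the modified alternative ensemble from the modified null ensemble is at most

$$O\Big(\frac{k^2}{\alpha s}\Big)\sum_{x\ge r+2}\frac{(2\lambda^2)^x}{x!}=O\Big(\frac{k\varepsilon}\alpha\,\lambda^{2r+3}\Big).$$

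By Pinsker's inequality, this must be $\Omega(1)$. Hence $\lambda=\Omega\big((\alpha/(k\varepsilon))^{1/(2r+3)}\big)$.

**The privacy bound.** Couple each pair of Poisson counts monotonically, and place the common copies of each pattern identically. By (8), the expected number of points by which the two datasets differ is at most

$$\frac k4\sum_{x\ge r+2}x\,\mathrm{Poi}_\lambda(x)=O(k\lambda^{r+2}).$$

So the two values of $\mathbb EA$ differ by $O(\xi k\lambda^{r+2})$. Hence $\lambda=\Omega\big((k\xi)^{-1/(r+2)}\big)$.

Since $s=\lambda k/(160\varepsilon)$, these two bounds give $s=\Omega(T_r)$, with a constant that does not depend on $c$. This contradicts (6) when $c$ is small enough. ∎
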